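# A Signal Ceiling for First-Improvement $L_0$ Selection of Interactions in Gaussian Models with Known Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SHL0 method of Zhang (2024) selects hierarchical interactions by a local search that accepts the first improving move in a random order. We show that this search can fail because the signal is too strong. Our example has independent normal variables, known error variance, $s$ disjoint interactions of equal size, and $\log p\asymp n^d$ with $0<d<1/2$. The search starts from the empty model, uses all $p$ variables, and charges $\kappa\in[4\log p,\log p\log n]$ per effect.

Suppose that $\sqrt{n/\log p}\ll s\ll n/\log p$ and that model sizes are at most $n^{1-\delta}$. If the $L_1$ norm of the coefficients exceeds $\sqrt{n\kappa/12}/\log p$ by a constant factor, then with high probability no active variable enters during a superpolynomial number of updates and restarts. For bounded coefficients and $s\le n^{-\delta}\log p$, this ceiling is sharp, constant included, when the first sweep begins with the main effects. In that range, best-improvement search succeeds on both sides of the ceiling. A separate qualitative result shows that screening does not remove the need for an upper bound on the signal.

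## 1 Introduction

Consistency of variable selection is usually proved under a lower bound on the nonzero coefficients, and larger coefficients are expected to help. We examine this expectation for the selection of interactions when $p\gg n$. Suppose that

$$
y=b\sum_{l=1}^s w_l+\epsilon,\qquad w_l=x_{2l-1}\circ x_{2l},\tag{1}
$$

where $x_1,\dots,x_p,\epsilon$ are independent $\mathcal N(0,I_n)$ vectors, $\circ$ is the Hadamard product, and $b>0$. The first $2s$ variables are *active*. The $L_1$ norm of the coefficients is $B=sb$.

A model $\alpha$ is a set of main effects and interactions. It must satisfy the strong hierarchical (SH) restriction, so that each interaction is accompanied by its two main effects. The target $\alpha^*$ consists of the $s$ true interactions and their $2s$ main effects. When the error variance is known to be one, the SHL0 method of Zhang [14] minimizes

$$
\mathrm{GIC}(\alpha)=\mathrm{RSS}(\alpha)+\kappa|\alpha|,\tag{2}
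$$

where RSS is the residual sum of squares of the fit with an intercept. The recommended penalties are $\kappa$ slightly above $4\log p$ and $\kappa=\log p\log\log n$.

Two searches for (2) are described in [14]. The best one local search (B1LS) takes the best move. The first one local search (F1LS) takes the first improving move in a random order, and is preferred there for its speed. Theorem 11 of [14] states that any resulting local solution is consistent. It allows $|\alpha^*|=o(n/\log n)$ and fixed dispersion, and it assumes a Kullback–Leibler separation that is uniform over candidate models. We ask how far the conclusion can be extended under an ordinary lower bound on the coefficients. We do not claim that (1) satisfies the separation condition.

The answer is governed by the ceiling

$$
B_n=\frac{\sqrt{n\kappa/12}}{\log p}.\tag{3}
$$

Let $\log p\asymp n^d$ with $0<d<1/2$, let $4\log p\le\kappa\le\log p\log n$, and run the searches on all variables from the empty model. For fixed $\gamma,\delta\in(0,1)$, the following hold with high probability.

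1. Suppose that $\sqrt{n/\log p}\ll s\ll n/\log p$ and that model sizes are at most $n^{1-\delta}$. If $B\ge(1+\gamma)B_n$, then F1LS selects no active variable in its first $\exp(n^\zeta)$ updates, for some $\zeta>0$ (Theorem 1).
2. Suppose that $b$ is bounded, $s\le n^{-\delta}\log p$, and $nb^2\ge(3+\gamma)\kappa$. If $B\le(1-\gamma)B_n$ and the first sweep begins with the main effects, then F1LS reaches $\alpha^*$ in two sweeps (Theorem 2). B1LS reaches $\alpha^*$ whatever the value of $B$ (Theorem 3).

Theorem 1 covers both the uniformly random order and the order of Theorem 2. We prove the converse only for the latter. The two ranges of $s$ overlap when $d>1/3$ and $\delta$ is small. For the two-stage algorithm with screening, we prove failure for sufficiently large $b$, without a rate (Theorem 4).

The mechanism is the following. With the dispersion fixed, unexplained signal makes inactive variables look significant. F1LS accepts them until the RSS is about $n\kappa/(2\log p)$, long before it examines a true interaction. The inner product of the residual with each $w_l$ is then about $\mathrm{RSS}/B$, which decreases as the signal grows.

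Section 2 discusses earlier work, Section 3 defines the searches, Section 4 states the results, and Section 5 concludes. Proofs are given in the Appendix.

## 2 Related Work

Searches that take the best move are well understood. Forward regression has the sure screening property for main effects [12] and hierarchical interactions [4]. Orthogonal matching pursuit recovers $s$ Gaussian variables from order $s\log p$ observations [2, 9]. Theorem 3 is a benchmark of this type. We borrow from [9] the comparison of a search with a reference path that does not depend on the unused variables. Su [8] showed that the first false variable of forward regression can come early, however strong the signal, when the sparsity is not extreme. In our example the best-move search makes no false step.

The closest results for randomized local search are those of Chen, Sheehan and Zadik [1], which extend Gamarnik and Zadik [3]. For binary coefficients of known sparsity, they prove that a low-temperature Metropolis chain with swap moves succeeds at sample size of order $s\log(p/s)$. F1LS refits the coefficients and lets the model grow. Under the conditions of Theorem 1, it needs $n$ to be at least about $12B^2(\log p)^2/\kappa$, which is quadratic in $s$ for fixed $b$.

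Zhang, Wainwright and Jordan [15] proved that local descent on coordinate-separable penalties finds poor solutions for specially constructed designs. Our design has independent normal entries. Yang, Wainwright and Jordan [13] showed that a saturated model can trap a Markov chain when the model size is unrestricted. Theorem 4 uses a similar trap, whereas the models in Theorem 1 are far from saturated.

One pass of F1LS over the main effects is a form of streamwise regression [16]. Fitting a vector successively by independent Gaussian columns is also the basis of sparse regression codes [10]. To our knowledge, the resulting upper threshold on the signal has not been identified before.

## 3 Method

Write

$$
L=\log p,\qquad c=\frac{\kappa}{2L},\qquad \omega=1+sb^2 .
$$

Except in Theorem 4, we assume throughout that $L\asymp n^d$ for a fixed $d\in(0,1/2)$ and that $4L\le\kappa\le L\log n$. Thus

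$$
c\ge2,\qquad c^2n/B_n^2=3\kappa,\qquad B_n^2\ge n/(3L).\tag{4}
$$

Standardizing the variables does not change the span of an SH model, so we leave them as they are.

### 3.1 Moves

We use the neighborhood of [14].

- The *main move* $j$ adds $j$ if it is absent. Otherwise it removes $j$ and its interactions.
- The *pair move* $(j,k)$ adds the interaction and any missing parent if the interaction is absent. Otherwise it removes the interaction.

The moves $(2l-1,2l)$ are the *true pairs*, and their two variables are *partners*. The *gain* of an addition is its reduction of the RSS. Its *cost* is $\kappa$ times the number of effects added.

### 3.2 Computation

Both searches start from $\alpha=\emptyset$. B1LS repeatedly takes the move that reduces (2) most. F1LS works in sweeps, each of which examines every move once. It accepts a move that reduces (2) by more than a tolerance $\tau\in[0,1]$, where $\tau=0$ is the rule of [14]. An accepted move is an *update*. The search stops after a sweep without an update. If a cap $K$ is imposed, moves leading to $|\alpha|>K$ are rejected.

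We consider two orders.

- **Order (R).** Each sweep uses an independent uniform permutation, as in [14].
- **Order (M).** The same, except that the first sweep examines the main moves before the pair moves, with each group in uniform order.

To generate (R), give each move an independent uniform *time* in $[t-1,t)$ in sweep $t$. For the first sweep of (M), use $[0,1/2)$ for main moves and $[1/2,1)$ for pair moves.

## 4 Theoretical Properties

An event is *negligible* if its probability is at most $\exp(-n^\zeta)$ for some $\zeta>0$ and all large $n$. For random quantities, $U=o(V)$ means that $\{|U|>\eta V\}$ is negligible for each fixed $\eta>0$. Similarly, $U\prec V$ means that $\{|U|>n^\eta V\}$ is negligible for each fixed $\eta>0$. Our bounds are uniform in their indices, so polynomially many may be imposed at once. The constants $\gamma,\delta\in(0,1)$ are fixed, and $C$ denotes a generic constant.

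### 4.1 Above the Ceiling

The first lemma says that F1LS does not stay at a model with a large RSS. The second says that a false model with a small RSS hides the true pairs.

**Lemma 1.** *Fix $\eta\in(0,1)$ and put $h=p^{-\eta/4}$. The following holds outside a negligible event determined by the inactive variables and the times of their main moves. For every model with $\mathrm{RSS}\ge(1+\eta)cn$, every time interval of length $h$ in $[0,p]$ contains the main move of an inactive variable whose addition has gain above $\kappa+1$. Under (M), the interval must avoid $[1/2,1)$.*

**Lemma 2.** *Suppose that $s\ge n^{1/4}$, $sb^2\to\infty$, and $B\ge(1+\gamma)B_n$. Let $\alpha$ be a model on inactive variables, with $|\alpha|\le n^{1-\delta}$, determined by $y$, the inactive variables and the times. Uniformly in the choice of $\alpha$, the following event is negligible: $\mathrm{RSS}(\alpha)\le(1+\gamma/2)cn$, and some true pair has gain at least $3\kappa$ at $\alpha$.*

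**Theorem 1 (Failure).** *Suppose that $s^2L/n\to\infty$, $sL/n\to0$, and $B\ge(1+\gamma)B_n$. Assume either a cap $K\le n^{1-\delta}$, or no cap and $sb^2\le n^{-\delta}L$. There is $\zeta>0$ such that, under (R) or (M) and for large $n$,*

$$
\Pr\{\text{an active variable enters in the first }e^{n^\zeta}\text{ updates of F1LS}\}\le e^{-n^\zeta}.
$$

*If also $\tau\ge n^{-A}$ and $b\le n^A$ for a constant $A$, then outside a negligible event F1LS stops at a model with no active variable.*

By a union bound, the conclusions hold simultaneously for $\exp(n^\zeta/2)$ restarts, outside a negligible event.

### 4.2 Below the Ceiling

In this subsection there is no cap, and we assume

$$
b=O(1),\qquad 1\le s\le n^{-\delta}L,\qquad nb^2\ge(3+\gamma)\kappa.\tag{5}
$$

Run the main moves of the inactive variables in the first sweep of (M). Let $S$ be the set accepted, and call its elements *decoys*. Active variables and decoys are *core* variables. The remaining variables are *unused*.

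For $J\subseteq\{1,\dots,s\}$, let $\alpha_J$ consist of the true interactions in $J$ and their parents. The *reference models* of F1LS are:

- $S\cup\alpha_J$, as $J$ grows in the order of the first sweep;
- $S'\cup\alpha^*$, as $S'$ is obtained by deleting decoys from $S$ in the order of their main moves in the second sweep.

For B1LS we set $S=\emptyset$. Its reference models are the $\alpha_J$ obtained by repeatedly adding the best remaining true pair. We show that each search follows its reference models.

**Lemma 3.** *Assume (5), and let $S$ be the decoy set of F1LS. The following hold outside a negligible event.*

*(i) $|S|\le Cn^{1-\delta}$ and $\mathrm{RSS}(S)=(1+o(1))n\min(\omega,c)$. If $S\ne\emptyset$, then $\mathrm{RSS}(S)=(1+o(1))cn$.*

*(ii) Let $S'$ be as above, with residual $r_{S'}$, and let $t\in S\setminus S'$. Then $\langle r_{S'},x_t\rangle^2=(1+o(1))n\kappa$. The projection of $x_t$ on the span of $\mathbf 1$, $y$ and $S'$ has squared norm $o(n)$.*

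*(iii) Distinct decoys satisfy $\langle x_t,\mathbf 1\rangle\prec\sqrt n$, $\langle x_t,x_u\rangle\prec\sqrt n$, and $|\langle x_t,y\rangle|\le C\sqrt L\|y\|$.*

**Lemma 4.** *Assume (5).*

*(i) Take a reference model, possibly with one true interaction removed. The gain of a missing column $w_l$ is at least*

$$
(1-o(1))\,nb^2\min(1,c/\omega)^2-o(\kappa).
$$

*For B1LS it is at least $(1-o(1))nb^2$.*

*(ii) At $S'\cup\alpha^*$, the gain of any $t\in S\setminus S'$ is at most $\kappa/4+o(\kappa)$.*

**Lemma 5.** *Assume (5). There is a constant $\eta_0>0$ such that the following bounds hold simultaneously for all listed moves at all reference models. Here $R=\mathrm{RSS}/n$, and each bound has an additive error $o(RL+\kappa)$.*

| Addition | Gain at most | Cost |
|---|---|---|
| Main effect of an unused variable | $2RL$ | $\kappa$ |
| Pair of two unused variables | $4RL$ | $3\kappa$ |
| Unused variable paired with a variable in the model | $2RL$ | $2\kappa$ |
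| Unused variable paired with an active variable outside the model | $(6-\eta_0)RL$ | $3\kappa$ |
| Unused variable paired with a deleted decoy | $2RL+\kappa/4$ | $3\kappa$ |
| Move on core variables, other than a true pair | $\kappa/2$ | $\ge\kappa$ |

**Theorem 2 (Sharpness).** *Assume (5) and $B\le(1-\gamma)B_n$. Outside a negligible event, F1LS with order (M) is at $\alpha^*$ after two sweeps and makes no further update.*

**Theorem 3 (Best improvement).** *Assume (5). Outside a negligible event, B1LS stops at $\alpha^*$ after exactly $s$ updates.*

For coefficients of fixed size, the ceiling becomes a square-root limit on the sparsity.

**Corollary 1.** *Let $1/3<d<1/2$ and $\kappa=\log p\log\log n$. Fix $b>0$, and let $1\le s\le n^{-\delta}\log p$ and $\tau\ge n^{-A}$, with no cap. Put*

$$
s_n=\frac1b\sqrt{\frac{n\log\log n}{12\log p}}.
$$

*The following hold outside a negligible event. If $s\le(1-\gamma)s_n$, then F1LS with order (M) returns $\alpha^*$. If $s\ge(1+\gamma)s_n$, then F1LS with either order returns no active variable. B1LS returns $\alpha^*$ in both cases.*

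### 4.3 Screening

The complete algorithm of [14] first screens the variables to a set of size at least $[n/\log n]$. Theorem 1 does not cover that algorithm, but some upper bound on the signal remains necessary.

**Theorem 4.** *Fix $n\ge2$, $s\ge1$, $p\ge2s$ and $\kappa>0$, with no cap. Almost surely there is a finite $b_0=b_0(x_1,\dots,x_p,\epsilon)$ with the following property. For every $b>b_0$ and every set of $m$ variables, F1LS on that set with order (R) returns a model containing $\alpha^*$ with probability at most $[4n/\{m(m+1)\}]^s$. The probability is over the order.*

For $m\ge[n/\log n]$ and large $n$, the bound is at most $(5\log^2n/n)^s$. It holds for any screening rule applied before the order is drawn. Hence two rounds with ten restarts each are inconsistent if $b$ grows sufficiently fast.

## 5 Conclusion

F1LS and B1LS have the same stopping rule, but they can differ statistically. In the example above, with known variance and no screening, a consistency theorem for F1LS cannot extend past (3). When the conditions of Theorems 1 and 2 on $s$ and $b$ both hold, the order (M) attains this limit. Three questions remain open here: the converse under (R), the location of the ceiling after screening, and the behavior when the dispersion is estimated.

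## Appendix A. Proofs

We first collect three groups of estimates. We use Hoeffding's and Bernstein's inequalities, nets, and concentration on the sphere in their standard forms [11].

**Design.** For a standard normal vector $g$ and a positive semidefinite matrix $M$, the inequality of [6] gives

$$
|g^\top Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt u+2\|M\|u\tag{6}
$$

with probability at least $1-2e^{-u}$. By union bounds, outside a negligible event, for all $j$ and all $I\subseteq\{1,\dots,n\}$,

$$
\|x_j\|^2=n+O(\sqrt{nL}),\qquad \|x_j\|_\infty^2\le CL,\qquad \sum_{i\in I}x_{ij}^2\le C(|I|\log n+L).\tag{7}
$$

Condition on one column, and apply (6) with $u=3L$ and the normal tail bound to another. Every Gram matrix of $(x_j,x_k,x_j\circ x_k)$ is then $nI+O(L\sqrt n+L^2)=n(I+o(1))$.

Suppose that a move adds columns $Z$, each with squared projection $o(n)$ on the current span. If $r$ is the current residual, it follows that

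$$
\text{gain}=(1+o(1))\|Z^\top r\|^2/n.\tag{8}
$$

Without any condition, adding a column $z$ gains at least $\langle r,z\rangle^2/\|z\|^2$.

**Active variables.** A polynomial $f$ of bounded degree in independent normal variables satisfies $f-\mathrm Ef\prec\sqrt{\operatorname{var}f}$, by hypercontractivity [5]. In particular, $\|y\|^2$ and $\mathrm{RSS}(\emptyset)$ equal $(1+o(1))n\omega$.

Assume (5). Let $\Xi$ have columns $\mathbf 1,\epsilon,x_1,\dots,x_{2s},w_1,\dots,w_s$. We sometimes append two further independent standard normal vectors $g_1,g_2$. The entries in a row of $\Xi$ are orthonormal monomials, so each entry of $\Xi^\top\Xi-nI$ is $\prec\sqrt n$. Since $s\le n^{1/2-\delta}$, we have $\Xi^\top\Xi=n(I+o(1))$ in operator norm.

Suppose that $z$ is a rowwise polynomial of bounded degree and bounded second moment, orthogonal in expectation to a sublist $\Xi'$. The same argument gives

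$$
\|P_{\Xi'}z\|^2\prec s.\tag{9}
$$

Let $r_0$ be the residual on any subset of the columns of $\alpha^*$ that omits $q$ true interactions. Uniformly over such subsets,

$$
\|r_0\|^2=(1+o(1))n(1+qb^2),\qquad \langle r_0,w_l\rangle=(1+o(1))nb\quad\text{for omitted }w_l.\tag{10}
$$

The first formula follows from the Gram bound. For the second, $r_0-bw_l$ lies in the span of the other columns of $\Xi$ and has norm $O(\sqrt{n\omega})$. Apply (9) and note that $sn\omega/(nb)^2=s/(nb^2)+s^2/n\le2n^{-\delta}$.

**Rotations.** Fix $y$ and a subspace $\mathcal U$ containing $\mathbf 1$ and $y$. Let $\mathcal S$ be a random subspace whose law is invariant under the orthogonal maps that fix $\mathcal U$ pointwise. Assume that both dimensions are $O(n^{1-\delta})$. Write the residual of $y$ on $\mathcal S$ as $r=v+v'$, where $v=P_{\mathcal U}r$.

Given $v$ and $\|v'\|$, the vector $v'$ is uniform on a sphere in $\mathcal U^\perp$. Given its dimension, $(\mathcal S+\mathcal U)\cap\mathcal U^\perp$ is a uniform subspace of $\mathcal U^\perp$. For fixed $z$ with $\|z\|^2=O(n)$, concentration on the sphere therefore gives

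$$
\langle r,z\rangle-\langle v,z\rangle\prec\|r\|,\qquad \|P_{\mathcal S}z\|^2\le\|P_{\mathcal U}z\|^2+o(n).\tag{11}
$$

For fixed weights $m_i\prec1$ with average $\bar m$, it also gives

$$
\sum_i m_ir_i^2=\sum_i m_iv_i^2+\bar m\|v'\|^2+o(\|r\|^2).\tag{12}
$$

Indeed, $\sum_i m_iv_i'^2$ has conditional mean $(\bar m+o(1))\|v'\|^2$. Its fluctuation and the cross term are both $\prec\|r\|^2/\sqrt n$.

An important case is $\mathcal U=\mathcal V+\operatorname{span}(y)$ with $\mathcal V\subseteq\mathcal S$. Let $r_0$ be the residual on $\mathcal V$. Then $r\perp\mathcal V$ and $\langle r,r_0\rangle=\|r\|^2$, so

$$
v=\theta r_0,\qquad \theta=\|r\|^2/\|r_0\|^2\le1.\tag{13}
$$

**Proof of Lemma 1.** Take a $1/n$-net of the unit sphere with at most $(3n)^n$ points. Divide time into cells of length between $h/3$ and $h/2$, with all multiples of $1/2$ among the endpoints.

Fix a net point $u$ and a cell in which main moves are examined. Independently for each inactive $j$, consider the event that its main move falls in the cell and

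$$
\langle u,x_j\rangle\ge\sqrt{2L/(1+\eta/2)}+1.
$$

Its probability is at least $hp^{-1/(1+\eta/2)-o(1)}\ge p^{-1+\eta/12-o(1)}$. Hence no such $j$ exists with probability at most $\exp(-p^{\eta/13})$. This permits a union bound over the net and the cells.

Every admissible interval of length $h$ contains a cell. Approximate $r/\|r\|$ by a net point and use (7). The resulting $j$ is outside the model, because $\langle r,x_j\rangle\ne0$. Its gain is at least $(1-o(1))\kappa(1+\eta)/(1+\eta/2)>\kappa+1$. ♦

**Proof of Lemma 2.** Let $\mathcal G$ be generated by $y$, the inactive variables and the times. It suffices to consider $Z=(x_1,x_2,w_1)$. Its rows are independent given $\mathcal G$. Symmetry under a common sign change of partners, and exchangeability of the true pairs, give

$$
\mathrm E(x_1\mid\mathcal G)=\mathrm E(x_2\mid\mathcal G)=0,\qquad \mathrm E(w_1\mid\mathcal G)=(y-e)/B,
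$$

where $e=\mathrm E(\epsilon\mid y)$.

Conditioning further on the odd-numbered active variables yields

$$
\mathrm Ee_i^2\le\mathrm E(1+b^2\chi_s^2)^{-1}\le\{b^2(s-2)\}^{-1}\to0.
$$

The $e_i$ are independent, and they are sub-Gaussian by Jensen's inequality. Bernstein's inequality gives $\|e\|^2=o(n)$. Also, $\|\mathrm E(w_1\mid\mathcal G)\|^2\le Cn\omega/B^2=O(n/s)$.

For a column $z$ of $Z$ and a $\mathcal G$-measurable unit vector $u$, we have

$$
\langle u,z-\mathrm E(z\mid\mathcal G)\rangle\prec1.\tag{14}
$$

To see this, truncate the entries at $n^{\eta/3}$ and apply Hoeffding's inequality conditionally. The entries have exponential tails. Outside a negligible event, the discarded part therefore vanishes, and its conditional mean has norm at most one by Markov's inequality.

Apply (14) to an orthonormal basis of the span of $\alpha$. Each column of $Z$ has squared projection $o(n)$, so (8) applies. Next apply (14) to $r/\|r\|$ and use $\langle r,y\rangle=\|r\|^2$. Since $\sqrt n/B\le\sqrt{3L}$ by (4),

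$$
\|Z^\top r\|\le\|r\|^2/B+o(\sqrt L)\|r\|.
$$

If $\|r\|^2\le(1+\gamma/2)cn$, then (4) and (8) bound the gain by

$$
3\kappa\left(\frac{1+\gamma/2}{1+\gamma}\right)^2+o(\kappa)<3\kappa.\qquad ♦
$$

**Proof of Theorem 1.** The assumptions give $s\ge n^{1/4}$ and $sb^2\ge n/(3sL)\to\infty$. Every visited model satisfies $\kappa|\alpha|\le\|y\|^2$. In the uncapped case, the search therefore agrees, outside a negligible event, with the search capped at $n^{1-\delta}$. We may assume a cap.

Let $N=[\exp(n^\zeta)]$, with $\zeta<d$ to be chosen. The *null search* uses the same times but skips all moves involving active variables. It agrees with F1LS until an active variable first enters. If this happens within $N$ updates, then it happens within $N$ sweeps, and at one of the first $N$ models of the null search. There are three cases.

*Case 1: a true pair enters at a model with $\mathrm{RSS}\le(1+\gamma/2)cn$.* The cost is $3\kappa$. By Lemma 2, the probability is at most $N\exp(-n^{\zeta_1})$, where $\zeta_1>0$ does not depend on $\zeta$.

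*Case 2: a true pair enters at a model with larger RSS.* Call a model *open* if $\mathrm{RSS}>(1+\gamma/2)cn$ and the cap allows another effect. Apply Lemma 1 with $\eta=\gamma/2$. Among its first $N$ models and sweeps, the null search spends time at most $2Nh$ at open models, apart from $[1/2,1)$ under (M).

The first sweep of (M) makes only additions. If a model in $[1/2,1)$ were open, then so would be all of the at most $n$ models up to it. They could cover a length of at most $nh<1/2$ in $[0,1/2)$, a contradiction.

The times of the true pairs are independent of the null search. The probability of Case 2 is thus at most $2sNh$ plus a negligible term.

*Case 3: an active variable enters by another move.* The active variables of this move are contained in a set of two active variables that are not partners. There are at most $2s^2$ such sets, and by symmetry we consider $\{1,3\}$. Let $E$ be the event that variable $1$ or $3$ enters within $N$ updates of the search restricted to these two variables and the inactive ones. It suffices to bound $\Pr(E)$.

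Given the odd-numbered active variables, the $y_i$ are independent $\mathcal N(0,V_i(1+\rho_i))$, where

$$
V_i=1+b^2\sum_{l\ge3}x_{i,2l-1}^2,\qquad \rho_i=b^2(x_{i1}^2+x_{i3}^2)/V_i.
$$

Let $Q$ be the law obtained by replacing these variances with $V_i$. Under $Q$, the columns $x_1,x_3$ and the inactive columns are exchangeable given $y$. At most $2N$ variables enter in $N$ updates, so $Q(E)\le4N/(p-2s)$.

Let $G$ be the event that $\max_i\rho_i\le1/2$ and $\sum_i\rho_i^2\le Cn/s^2$. Its complement is negligible by chi-square and polynomial concentration. On $G$, the likelihood ratio with respect to $Q$ has conditional second moment

$$
\prod_i(1-\rho_i^2)^{-1/2}\le\exp(Cn/s^2)=p^{o(1)}.
$$

The Cauchy–Schwarz inequality gives $\Pr(E\cap G)\le p^{-1/2+o(1)}$.

Adding the three cases and taking $\zeta$ small proves the first assertion. For the second, the total number of updates is at most $\|y\|^2/\tau$, which is polynomial in $n$ outside a negligible event. ♦

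**Proof of Lemma 3.** Condition on the active variables and $\epsilon$. Each acceptance gains more than $\kappa$, so $k=|S|\le Cn\omega/\kappa\le Cn^{1-\delta}$.

Reveal the inactive columns as they are examined. Let $P$ be the current projector, $r$ the residual, and $\nu=(1-o(1))n$ the codimension of the current span. For the next column $x$, put

$$
q=\frac{(I-P)x}{\|(I-P)x\|},\qquad a=\langle q,r\rangle.
$$

The gain is $a^2$. Given the past, $Px$, $\|(I-P)x\|$, $|a|$ and the sign of $a$ are independent. The ratio $U=a^2/\|r\|^2$ has density proportional to $u^{-1/2}(1-u)^{(\nu-3)/2}$. Consequently,

$$
\Pr(U>u+v\mid U>u)\le e^{-v(\nu-3)/2}\qquad(0\le u<1,\ v\ge0).\tag{15}
$$

Taking $u=0$ and a union bound shows that all gains in the pass are at most $(2+o(1))L\|r\|^2/n$. An acceptance thus requires $\|r\|^2\ge(1-o(1))cn$. Taking $u=(\kappa+\tau)/\|r\|^2$ shows that each accepted gain satisfies $a_t^2-\kappa\prec\omega$. Hence $a_t^2=(1+o(1))\kappa$, and $\mathrm{RSS}(S)\ge(1-o(1))cn$ if $S\ne\emptyset$.

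Conversely, the pass visits at most $n$ models in time $1/2$, and its RSS decreases. Lemma 1 therefore gives $\mathrm{RSS}(S)\le(1+o(1))cn$. Together with $\mathrm{RSS}(\emptyset)=(1+o(1))n\omega$, this proves (i).

Acceptance leaves $Px$ standard normal in the current span, which gives the first two bounds of (iii). The last bound holds for all inactive columns by the normal tail bound.

For (ii), we use a selected version of the Bartlett decomposition [7]. Number the decoys in order of acceptance, and write their centered columns as $(q_1,\dots,q_k)T$ with $T$ upper triangular. The laws of later decisions, diagonal entries and gains depend on the past only through $\|r\|$ and $\nu$. Thus, given $S$, all $T_{tt}$ and all $|a_t|$, the entries above the diagonal are independent standard normals. The signs of the $a_t$ are uniform, mutually independent, and independent of those entries.

The part of $T$ above the diagonal has norm $O(\sqrt{k+L})$. Also, $T_{tt}^2=n+O(\sqrt{nL}+k+L)$ by (7). Hence $\|T/\sqrt n-I\|\le n^{-\delta'}$ for some $\delta'>0$.

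Let $z$ be the residual of column $t$ of $T$ on its columns in $S'$, and let $e_t$ be the $t$th coordinate vector. Then $\|z-\sqrt ne_t\|\le Cn^{1/2-\delta'}$. The set $S'$ is independent of the signs, so Hoeffding's inequality gives

$$
\langle r_{S'},x_t\rangle=\sum_u a_uz_u=\sqrt n\,a_t+o(\sqrt{n\kappa}).
$$

The squared projection in (ii) equals $\|x_t\|^2-\|z\|^2+\langle r_{S'},x_t\rangle^2/\|r_{S'}\|^2$, which is $o(n)$. ♦

**Proof of Lemma 4.** Condition on the active variables, $\epsilon$ and the times. Applying an orthogonal map that fixes $\mathbf 1$ and $y$ to all inactive columns preserves their law and the set $S$. This is the invariance needed for (11)–(13).

(i) Let $\mathcal V$ and $\mathcal W$ be the spans of the true part and the decoy part of the model, each with the intercept. Let $r_0$, $r_1$ and $r$ be the residuals on $\mathcal V$, $\mathcal W$ and $\mathcal V+\mathcal W$. By (10), (11) and (13),

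$$
\langle r,w_l\rangle=(1+o(1))\theta nb+\Delta,\qquad \Delta\prec\|r\|.\tag{16}
$$

Here $\Delta=o(\sqrt{n\kappa})$, since $\omega\le Cs$. For B1LS, $\theta=1$ and the assertion follows. For F1LS, it remains to bound $\theta$ from below.

Center all vectors, including $y$, and let a tilde denote projection orthogonal to $y$. The subspace $\tilde{\mathcal W}$ is uniform given its dimension. Concentration on the sphere and a net of the unit sphere of $\tilde{\mathcal V}$ show that all cosines between the two subspaces are $o(1)$.

Put $H_i=\|r_i\|^{-2}-\|y\|^{-2}$. Take $z_0\in\mathcal V$ and $z_1\in\mathcal W$, and write $z_i=\lambda_iy+\tilde z_i$. From $\langle z_i,r_i\rangle=0$ and $\|\tilde r_i\|^2=\|r_i\|^4H_i$, we obtain $|\lambda_i|\le\sqrt{H_i}\|\tilde z_i\|$. The Cauchy–Schwarz inequality, applied to $1=(1-\lambda_0-\lambda_1)+\lambda_0+\lambda_1$, now gives

$$
1\le\left(\|y\|^{-2}+H_0+H_1\right)\left\{(1-\lambda_0-\lambda_1)^2\|y\|^2+\|\tilde z_0\|^2+\|\tilde z_1\|^2\right\}.
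$$

The last factor is $(1+o(1))\|y-z_0-z_1\|^2$. Minimizing it yields $\|r\|^{-2}\le(1+o(1))(\|r_0\|^{-2}+H_1)$. Since $\|r_0\|\le\|y\|$,

$$
\theta^{-1}\le(1+o(1))(1+\|y\|^2H_1)=(1+o(1))\|y\|^2/\|r_1\|^2.
$$

As $\|r_1\|^2\ge\mathrm{RSS}(S)$, Lemma 3(i) gives $\theta\ge(1-o(1))\min(1,c/\omega)$.

(ii) The gain depends only on inner products. Rotating the decoys by a uniform orthogonal map that fixes $\mathbf 1$ and $y$ is equivalent to rotating the columns of $\alpha^*$ by its inverse. We may therefore apply (11) and (13) with $\mathcal V$ equal to the span of $\mathbf 1$ and $S'$. The ratio in (13) becomes

$$
\theta=\frac{\mathrm{RSS}(S'\cup\alpha^*)}{\mathrm{RSS}(S')}\le\frac{\|\epsilon\|^2}{\mathrm{RSS}(S)}\le\frac12+o(1).
$$

By Lemma 3(ii), $x_t$ has squared projection $o(n)$ on the model, and

$$
|\langle r,x_t\rangle|\le(1+o(1))\theta\sqrt{n\kappa}+\Delta',\qquad\Delta'\prec\|r\|.\tag{17}
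$$

Now apply (8). ♦

**Proof of Lemma 5.** Let $r$ and $P$ be the residual and the projector of a reference model.

*Step 1: core main effects.* If an active $x_j$ is outside the model, then (9) and (11) give

$$
\langle r,x_j\rangle\prec\sqrt s\,\|r\|\tag{18}
$$

and $\|Px_j\|^2=o(n)$. Its contribution to (8) is $o(RL)$. If $x_j$ is in the model, (18) is trivial. A deleted decoy contributes at most $\kappa/4+o(\kappa)$ by (17). Since $\theta\le\|r\|/\sqrt n$ there, every core variable $x$ satisfies $\langle r,x\rangle=o(\sqrt n\|r\|)$.

*Step 2: a representation of the decoys.* Take two decoys $x_t,x_u$; the case of one is contained in the argument. Orthonormalize $\mathbf 1,y,x_t,x_u$ in this order. Given the active variables, $\epsilon$ and the triangular coefficients, the last two vectors form a uniform frame in $\{\mathbf 1,y\}^\perp$.

By drawing new triangular coefficients, we construct independent standard normal $g_1,g_2$ that produce the same frame and are independent of the active variables and $\epsilon$. Put $y^\circ=y/\sqrt\omega$. Lemma 3(iii), (7) and $L\le\sqrt n$ give

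$$
x_t=\sigma_1g_1+\mu_1y^\circ+f_1,\qquad x_u=\sigma_2g_2+\mu_2y^\circ+f_2.\tag{19}
$$

Here $\sigma_i=1+o(1)$ and $\mu_i\prec\sqrt{L/n}$, while $f_i$ is a combination of $\mathbf 1$ and $g_1$ with coefficients $\prec n^{-1/2}$.

Append $g_1,g_2$ to $\Xi$, and let $\mathcal U$ be its span. Given $\Xi$, $x_t$ and $x_u$, the law of the model span is invariant under the maps fixing $\mathcal U$. Thus (11) and (12) apply.

*Step 3: core products.* Let $z$ be a product of two core variables that are not partners. If both are active, then $z$ is orthogonal in expectation to $\Xi$. Otherwise expand $z$ by (19).

The products $g_1\circ g_2$, $g_i\circ x_j$ and $g_i\circ y^\circ$ are orthogonal in expectation to $\Xi$. So is $y^\circ\circ x_j-(b/\sqrt\omega)x_{j'}$, where $j'$ is the partner of $j$. The terms containing some $f_i$, and the term $\mu_1\mu_2y^\circ\circ y^\circ$, have norm $\prec1$. By (9), we may therefore write

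$$
z=z_0+\mu x_{j'},\qquad \|P_{\mathcal U}z_0\|^2\prec s,\qquad \mu\prec\sqrt{L/n},
$$

with $\mu=0$ unless exactly one factor is active. From (11) and (18), $\langle r,z\rangle\prec\sqrt s\|r\|$ and $\|Pz\|^2=o(n)$. With Step 1 and (8), this proves the last row of the table.

*Step 4: weighted norms.* Write $P_{\mathcal U}r=\Xi\lambda$. The Gram bound gives $\lambda=\Xi^\top r/n+o(\|r\|/\sqrt n)$ in norm. The entries of $\Xi$ are $\prec1$. Applying (11) to multiples of the coordinate vectors, we obtain $\|r\|_\infty\prec\sqrt{s/n}\|r\|$. Hence

$$
L\|r\|_\infty^2=o(\|r\|^2).\tag{20}
$$

Let $x_j$ belong to the $l$th true pair. The matrices $n^{-1}\Xi^\top\operatorname{diag}(x_j)\Xi$ and $n^{-1}\Xi^\top\operatorname{diag}(x_j)^2\Xi$ differ from their means by $o(1)$ in operator norm. The first mean has nonzero entries only for the column pairs $(\mathbf 1,x_j)$ and $(x_{j'},w_l)$. The second is diagonal, with entries $3$ for $x_j$ and $w_l$, and $1$ elsewhere. By Step 1 and (12),

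$$
\langle r,r\circ x_j\rangle=o(\|r\|^2),\qquad \|r\circ x_j\|^2=(1+o(1))\|r\|^2+\frac2n\langle r,w_l\rangle^2.\tag{21}
$$

The last term vanishes if $x_j$ is in the model. Otherwise (10), (16) and $\theta^2\le\theta$ bound it by $\{2b^2/(1+b^2)+o(1)\}\|r\|^2$. Since $b$ is bounded, $\|r\circ x_j\|^2\le(3-\eta_0/2)\|r\|^2$ for a constant $\eta_0\in(0,1)$.

For a decoy, (21) holds without the last term. This follows from the same calculation with $g_1$, because $\|x_t-\sigma_1g_1\|_\infty=o(1)$.

*Step 5: unused variables.* Fix the one or two unused variables in a move. Omitting their columns from the first pass does not alter the reference models. The models constructed without these columns are independent of them. We bound conditional probabilities for those models, on the event that they satisfy the preceding estimates. The failure probabilities of Steps 1–4 are then counted only once.

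Let $x$ be an omitted column, and let $x'$ be the other variable of the move, if there is one. Condition on $x'$. The quadratic form $\|P(x\circ x')\|^2$ in $x$ has trace $\sum_iP_{ii}x_i'^2=o(n)$ and operator norm $O(L)$, by (7). By (6), both it and $\|Px\|^2$ are $o(n)$, except with probability $O(p^{-3})$. Thus (8) applies to all these moves.

The vector $(\langle r,x\rangle,\langle r,x\circ x'\rangle)$ is conditionally normal. Its covariance is the Gram matrix of $r$ and $r\circ x'$. If $x'$ is a core variable, use Step 4 and

$$
\Pr\{\chi_2^2>(2+\eta)L\}=p^{-1-\eta/2}.
$$

A union bound over $x$, together with Step 1, proves rows 3–5. Row 1 follows in the same way from the first coordinate.

If $x'$ is also unused, then (6) and (20) show that the covariance is $\|r\|^2(I+o(1))$, except with probability $O(p^{-3})$. Apart from this event, the sum of the three squared inner products is stochastically at most $(1+o(1))\|r\|^2\chi_3^2$. Since $\Pr\{\chi_3^2>(4+\eta)L\}\le p^{-2-\eta/3}$ for large $n$, a union bound proves row 2. ♦

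**Proof of Theorem 2.** We first show that

$$
nb^2\min(1,c/\omega)^2\ge(3+\gamma')\kappa\tag{22}
$$

for a constant $\gamma'>0$. If $\omega\le c$, this is part of (5). Otherwise $sb^2\ge1$, so

$$
\omega/b\le B+\sqrt s\le(1-\gamma+o(1))B_n,
$$

and (22) follows from (4).

During the main moves of the first sweep, apply (11) with $\mathcal U=\operatorname{span}(\mathbf 1,y)$. An active variable has $\|P_{\mathcal U}x_j\|\prec1$. Its gain is therefore $\prec\omega$, and hence $o(\kappa)$. It is rejected, so this part of the sweep ends at $S$.

During the pair moves of the first sweep, Lemma 3(i) gives $RL\le(1/2+o(1))\kappa$. By Lemma 5, every false pair is rejected. By Lemma 4(i) and (22), every true pair is accepted. The sweep ends at $S\cup\alpha^*$.

From then on, $R\le\|\epsilon\|^2/n$, so $RL\le(1/4+o(1))\kappa$. Lemma 5 excludes all additions. Removing a true interaction, with or without a parent, saves at most $2\kappa$. It raises the RSS by more than $3\kappa$, by Lemma 4(i) and (22), and is rejected. Removing a decoy saves $\kappa$ and raises the RSS by at most $\kappa/4+o(\kappa)$, by Lemma 4(ii), and is accepted. The second sweep thus ends at $\alpha^*$, where no move is accepted. ♦

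**Proof of Theorem 3.** At a reference model, (10) and $sL=o(n)$ give $RL\le\kappa/4+o(nb^2)$. By Lemma 5, a false addition reduces (2) by at most $o(nb^2)$. By Lemma 4(i), every removal increases (2). By the same lemma, each missing true pair reduces (2) by at least $(1-o(1))nb^2-3\kappa$, which is at least a fixed positive fraction of $nb^2$.

Hence B1LS follows its reference models to $\alpha^*$. There $R=1+o(1)$, and Lemma 5 excludes every addition. ♦

**Proof of Corollary 1.** We have $s_n=B_n/b$, and (5) holds for large $n$. If $s\ge s_n$, then $s^2L/n\ge\log\log n/(12b^2)\to\infty$. Also $sL=o(n)$ and $sb^2\le n^{-\delta/2}L$. Apply Theorems 1–3. ♦

**Proof of Theorem 4.** Put $w=\sum_lw_l$. Call $\alpha$ *deficient* if $|\alpha|\le n-2$ and $\alpha\not\supseteq\alpha^*$. Let $X_\alpha$ be its design matrix with the intercept, and let $z$ be the column of an effect outside $\alpha$.

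Each of $M=(X_\alpha,z)$ and $M'=(X_\alpha,w)$ evaluates $q=|\alpha|+2\le n$ linearly independent polynomials. Both $q\times q$ evaluation matrices are nonsingular at $q$ generic points. Repeating those points to fill $n$ rows shows that $\det(M^\top M')$ is a nonzero polynomial in the data. By the Schur complement formula, $\langle z,(I-P_\alpha)w\rangle\ne0$ almost surely. Likewise, every model with $|\alpha|\ge n-1$ almost surely spans $\mathbb R^n$.

The gain of every enlargement of a deficient model therefore tends to infinity with $b$. There are finitely many models. So for $b>b_0$, every addition from a deficient model is accepted, and every removal leading to a deficient model is rejected.

We may assume that the number $m(m+1)/2$ of moves exceeds $2n$. While the model is deficient in the first sweep, there are at most $n$ additions and at most $n$ rejected removals of main effects. Within $2n$ examinations, the model thus contains $\alpha^*$ or has size at least $n-1$.

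If it does not contain $\alpha^*$ at that point, its RSS stays zero and no addition is ever accepted again. Success therefore requires all $s$ true pairs to be among the first $2n$ moves. This has probability at most $[4n/\{m(m+1)\}]^s$. ♦
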